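# Sharp minimax risk of post-sampling reweighting for separated Gaussian modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each mode of a multimodal measure on $\mathbb R^d$ has been sampled, and that the weights of the modes must be estimated from the samples and their energies alone. We determine the best possible accuracy for independent samples from Gaussian modes without overlap. Let $N$ be the number of samples in a mode and $D=d(d+3)/2$. The minimax quadratic risk for the free energy of the mode is infinite if $N\le d$ and zero if $N>D$. In between, it equals $(1-N/D+o(1))\,v(N,d)$, uniformly as $d\to\infty$. Here $v(N,d)$ is the variance of Monmarché's reweighting estimator with a Gaussian density estimate, and $v\sim d^2/(4N^2)$ when $1\ll d\ll N$. Once its bias is removed, that estimator is exactly minimax among methods that use the energies only through their average. The remaining factor $1-N/D$ is gained by one Newton step on individual sample weights.

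## 1 Introduction

**Weighting modes after sampling.** Consider a target $\mu\propto e^{-U}$ whose modes have been found and sampled separately. The weight of mode $k$ is proportional to $e^{-F_k}$, where $F_k$ is its free energy. Monmarché [1] proposed to estimate these weights from the stored positions $x_i$ and energies $U(x_i)$, by minimizing a relative entropy. For modes without overlap, his method estimates $F_k$ by the average of $U+\ln\nu_k$ over the samples of the mode, where $\nu_k$ is a density estimate.

The introduction of [1] asks how well one can do with such data. Its Proposition 1 gives the Monte Carlo rate when the densities of the modes are known. Its main benchmark, taken from [2], consists of Gaussian modes in dimension up to $256$ whose densities have to be estimated. There the observed variance grows with the dimension, and it is not known whether a better post-processing could avoid this.

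**Our approach.** We solve the problem in the setting of this benchmark: the modes are Gaussian, the samples are independent, and neither forces nor new evaluations of $U$ are available. The benchmark has two natural scales, the dimension $d$ and the number $D=d(d+3)/2$ of parameters of a Gaussian law. For $N>d$ samples, let $v$ be the variance of the estimator of [1] when $\nu_k$ is the Gaussian fit. We prove the following.

1. Among methods that use the energies only through their average, the minimax risk is exactly $v$. This class contains the cluster reweighting of [1] with any density estimate built from the positions.
2. Among all methods, the minimax risk is $(1-N/D+o(1))v$ as $d\to\infty$, uniformly in $d<N\le D$. A closed-form estimator attains it.
3. If moreover $N/d\to\infty$, this risk is unchanged when the center and the minimal energy are known and the covariance is known up to any fixed relative error.

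So, up to an explicit bias correction, the method of [1] cannot be improved at leading order until $N$ is of order $d^2$. For $N\gg d$ the risk is $(D-N+o(D))/(2N^2)$: each recorded energy removes one of the $D$ degrees of freedom. The lower bounds apply to every class of targets containing the Gaussian ones. The upper bounds need exactly Gaussian modes.

**Organization of the work.** Earlier results are discussed just below. Section 2 defines the model and the estimator, and Section 3 contains the statements and proofs. Section 4 compares the formulas with the numbers reported in [1].

**Relation with other results.** The closest work is that of Cai, Liang and Zhou [3], on estimating the entropy of a Gaussian law from positions alone. They show that the minimax risk is equivalent to $d/(2N)$ when $d/N\to0$, and give bounds with different constants when $d/N$ has a positive limit. Their lower bound does not apply once energies are observed, and the risk is then of smaller order. Exact energies also confine the parameter to an affine subspace depending on the sample, so that the usual Cramér–Rao argument is unavailable.

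Several ingredients are classical. The Gaussian fit is the quasi-harmonic approximation [4], and the digamma correction of its entropy appears in [5]. The error of the estimator of [1] turns out to be a multiple of a likelihood ratio statistic [6], and such statistics have been studied in high dimension [7]. Rates faster than Monte Carlo have been obtained from estimated densities [8] and from growing families of control variates [9]. Viewing Monte Carlo output as data in a statistical model goes back at least to [10]. Known lower bounds for normalizing constants concern other kinds of data, such as adaptive queries [11], samples from a proposal [12], or uniform points in a convex body [13].

Our lower bound starts with the Hunt–Stein argument [14] for the triangular group, as in [15]. The main work is then to compute how much of the variance of a Wishart log-determinant is explained by the $N$ energies.

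## 2 The method

### 2.1 Prerequisite

We treat one mode at a time and return to several modes in Section 3.6.

1. **Target.** Let $\mathcal U$ be the set of potentials
$$U(x)=c+\tfrac12(x-m)^\top\Sigma^{-1}(x-m),$$
with $c\in\mathbb R$, $m\in\mathbb R^d$ and $\Sigma$ positive definite. The free energy is $F=-\ln\int e^{-U}=c-\frac12\ln\det(2\pi\Sigma)$.

2. **Input data.** We observe independent $x_1,\dots,x_N\sim\mathcal N(m,\Sigma)$ and the values $U(x_1),\dots,U(x_N)$.

3. **Risk.** We set
$$R(N,d)=\inf_{\tilde F}\sup_{U\in\mathcal U}\mathbb E(\tilde F-F)^2,$$
where $\tilde F$ ranges over measurable functions of the data. We write $R_{\rm av}(N,d)$ when $\tilde F$ may depend only on the positions and on $\frac1N\sum_iU(x_i)$.

4. **Density estimation.** For $N>d$, let $\nu=\mathcal N(\bar x,\hat\Sigma)$, where $\bar x$ is the empirical mean and $\hat\Sigma=\frac1N\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. With this choice, the estimator of [1, Remark 1] is
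$$W=\frac1N\sum_{i=1}^N\big[U(x_i)+\ln\nu(x_i)\big].$$

For $N>d$, with $\psi$ the digamma function, define
$$\beta(N,d)=\frac12\sum_{j=1}^d\Big[\ln\frac N2-\psi\Big(\frac{N-j}2\Big)\Big],\qquad v(N,d)=\frac14\sum_{j=1}^d\Big[\psi'\Big(\frac{N-j}2\Big)-\frac2N\Big].$$
These will be the bias and the variance of $W$.

### 2.2 The optimization problem

**Parametrization.** As in [1, Section 4.8], give each sample its own weight $w_i$, with $\sum_iw_i=1$. We allow negative weights. For $w$ near the uniform weights, let $\nu_w$ be the Gaussian law with the same first two moments as $\sum_iw_i\delta_{x_i}$.

**Objective function.** Since $U$ is quadratic,
$$J(w):=\sum_iw_iU(x_i)+\int\nu_w\ln\nu_w=F+\mathrm{KL}(\nu_w\,|\,\mathcal N(m,\Sigma)).\tag{1}$$
Thus $J$ is a computable upper bound on $F$. At the uniform weights it equals $W$.

**Optimization.** Let $\mathcal E$ be the $D$-dimensional space of pairs $(B,b)$, with $B$ a symmetric matrix and $b\in\mathbb R^d$, endowed with the Euclidean norm $|(B,b)|^2=\frac12\operatorname{tr}B^2+|b|^2$. Set $\varphi(y)=(yy^\top-I,\,y)$ and
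$$y_i=\hat\Sigma^{-1/2}(x_i-\bar x),\qquad \Gamma_{il}=\langle\varphi(y_i),\varphi(y_l)\rangle,\qquad r_i=U(x_i)+\ln\nu(x_i)-W.$$
For $w_i=1/N+h_i$ with $\sum_ih_i=0$, expanding the log-determinant gives
$$J(w)=W+r\cdot h+\tfrac12h^\top\Gamma h+O(|h|^3).$$
The Newton step is $h=-\Gamma^+r$, where $\Gamma^+$ is the pseudo-inverse. Our estimator is the value of the quadratic approximation at this step, recentered by a deterministic constant:
$$\hat F=W-\beta(N,d)-\tfrac12\big(r^\top\Gamma^+r-1\big).\tag{2}$$

## 3 Analysis of the risk

**Theorem 1.** *If $N\le d$ then $R(N,d)=\infty$, and if $N>D$ then $R(N,d)=0$. In the remaining range,*
$$\max_{d<N\le D}\left|\frac{R(N,d)}{v(N,d)}-\Big(1-\frac ND\Big)\right|\xrightarrow[d\to\infty]{}0.$$
*For each $\eta>0$, the maximum over $(1+\eta)d\le N\le D$ is at most $C_\eta/\sqrt d$. Both estimates remain true if $R(N,d)$ is replaced by the mean squared error of $\hat F$, which does not depend on $U\in\mathcal U$.*

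The error term is additive, so we only get an upper bound on $R$ when $0\le D-N=O(d^{3/2})$.

The inequalities $\frac1x+\frac1{2x^2}\le\psi'(x)\le\frac1x+\frac1{x^2}$ give
$$v\ge\frac D{2N^2}\quad(N>d),\qquad v\le\frac D{2N^2}\Big(1+\frac{2d}N\Big)+\frac{4d}{N^2}\quad(N\ge2d).\tag{3}$$
They also give $v\to\frac12(-\ln(1-\gamma)-\gamma)$ if $d\to\infty$ and $d/N\to\gamma\in(0,1)$. Hence the number of samples needed for a fixed root mean square error $\epsilon$ is equivalent to $d/\gamma$, where $-\ln(1-\gamma)-\gamma=2\epsilon^2$. For small $\epsilon$ this is about $d/(2\epsilon)$, against $d/(2\epsilon^2)$ in the problem of [3].

Below, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors, and $C$ is a constant that may change from line to line. Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. We use the following standard facts.

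- If $X\sim\chi^2_k$, then $\ln X$ has mean $\ln2+\psi(k/2)$, variance $\psi'(k/2)$ and fourth cumulant $\psi'''(k/2)$. Moreover $\operatorname{Cov}(X,\ln X)=2$.
- (Bartlett decomposition [6].) If $n\ge d$ and $LL^\top=\sum_{i\le n}\xi_i\xi_i^\top$ with $L\in\mathcal T$, the entries of $L$ are independent. They satisfy $L_{jj}^2\sim\chi^2_{n-j+1}$, and $L_{jl}\sim\mathcal N(0,1)$ for $j>l$.
- The $L^q$ norms, $1\le q<\infty$, of Gaussian polynomials of bounded degree are equivalent, with constants independent of the dimension.
- For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [16].

### 3.1 Case with averaged energies

We need the following form of the Hunt–Stein argument.

**Lemma 2.** *Let $\mathcal G$ be a connected solvable Lie group and $\ell:\mathcal G\to\mathbb R$ a continuous homomorphism. Let $(Z,Y)$ be random, with $Z\in\mathcal G$ and $\mathbb E\ell(Z)^2<\infty$. For every $\epsilon>0$ there is a random $g\in\mathcal G$, independent of $(Z,Y)$ and with a compactly supported density, such that*
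$$\mathbb E\operatorname{Var}(\ell(g)\mid gZ,Y)\ge\mathbb E\operatorname{Var}(\ell(Z)\mid Y)-\epsilon.$$

*Proof.* Solvable groups are amenable, hence satisfy Reiter's condition [14]: there are random elements $g_n$, with compactly supported densities, such that $d_{TV}(g_nz,g_n)\to0$ for every $z\in\mathcal G$. By dominated convergence, the total variation distance between $(g_nZ,Z,Y)$ and $(g_n,Z,Y)$ tends to zero. Since $\ell(g_n)=\ell(g_nZ)-\ell(Z)$, for each $M>0$,
$$\begin{aligned}\mathbb E\operatorname{Var}(\ell(g_n)\mid g_nZ,Y)&=\inf_h\mathbb E\big(\ell(Z)-h(g_nZ,Y)\big)^2\\&\ge\mathbb E\inf_{t\in\mathbb R}\mathbb E\big[M\wedge(\ell(Z)-t)^2\mid Y\big]-o(1).\end{aligned}$$
As $M\to\infty$, near-minimizers $t$ remain bounded for fixed $Y$. By Fatou's lemma the inner infimum increases to $\operatorname{Var}(\ell(Z)\mid Y)$, and monotone convergence concludes. ∎

**Proposition 3.** *For $N>d$ and $U\in\mathcal U$, the error $W-F$ has mean $\beta(N,d)$ and variance $v(N,d)$. Moreover $R_{\rm av}(N,d)=v(N,d)$.*

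*Proof.* Write $x_i=m+L\xi_i$ with $L\in\mathcal T$. Let $\bar\xi$ and $S$ be the empirical mean and covariance of the $\xi_i$. By (1),
$$W-F=G:=\tfrac12\big(\operatorname{tr}S+|\bar\xi|^2-d-\ln\det S\big).$$
By the Bartlett decomposition, $\det(NS)=\prod_jX_j$ with independent $X_j\sim\chi^2_{N-j}$. The variable $N(\operatorname{tr}S+|\bar\xi|^2)\sim\chi^2_{Nd}$ is the sum of the $X_j$ and of an independent term. This gives $\mathbb EG=\beta$ and $\operatorname{Var}G=v$, so $W-\beta$ has risk $v$.

For the lower bound, identify $U$ with $g=(x\mapsto Lx+m,\ c)$. These pairs form a solvable group under composition and addition, and $F$ equals $\ell(g)=c-\ln\det L$ up to a constant. Write $S=L_SL_S^\top$ with $L_S\in\mathcal T$, and take
$$Z=\Big(x\mapsto L_Sx+\bar\xi,\ \frac1{2N}\sum_i|\xi_i|^2\Big),\qquad Y=\big(L_S^{-1}(\xi_i-\bar\xi)\big)_{i\le N}.$$
The positions and the average energy are functions of $(gZ,Y)$, and $\ell(Z)=G+d/2$.

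The orthogonal maps of $\mathbb R^N$ fixing $(1,\dots,1)$ preserve the law of the sample and the value of $(S,\bar\xi)$. They act transitively on the possible values of $Y$. Therefore $Y$ is independent of $(S,\bar\xi)$, and Lemma 2 gives $R_{\rm av}\ge\operatorname{Var}G$. ∎

### 3.2 Case with individual energies: upper bound

**Proposition 4.** *There is an absolute constant $C$ such that, for $d<N\le D$ and $U\in\mathcal U$,*
$$|\mathbb E\hat F-F|\le\frac1N,\qquad\mathbb E(\hat F-F)^2\le v(N,d)-\frac1{2N}+C\frac{\sqrt{dN}}{N^2}.$$

*Proof.* Both $r$ and $\Gamma$ are invariant under affine changes of variable, so we may take $y_i=S^{-1/2}(\xi_i-\bar\xi)$. As in the previous proof, $(y_i)$ is independent of $(S,\bar\xi)$. Since $\sum_i\varphi(y_i)=0$,
$$r_i=\langle\theta,\varphi(y_i)\rangle,\qquad\theta=(S-I,\ S^{1/2}\bar\xi)\in\mathcal E.$$
Let $\Pi$ be the orthogonal projection onto the span of the $\varphi(y_i)$, and $Q=\frac12|\Pi\theta|^2$. Then
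$$\hat F-F=(G-\beta)-(Q-\tfrac12).$$
A nonzero polynomial vanishes only on a null set. Hence evaluations of quadratic polynomials at up to $D+1$ samples are almost surely linearly independent, and $\Pi$ has rank $N-1$. We condition on $\Pi$ for the rest of the proof.

*Mean and covariance.* For real $t>d$, let $\mathbb E_t$ refer to independent $tS\sim\mathrm{Wishart}(t-1,I)$ and $\sqrt t\,\bar\xi\sim\mathcal N(0,I)$. Their joint density is proportional to $e^{-tG}(\det S)^{-(d+2)/2}$, and our law is the one with $t=N$. Under $\mathbb E_t$, the vector $\theta$ has mean $(-I/t,0)$ and covariance $\frac{t-1}{t^2}\mathrm{Id}_{\mathcal E}$. With $\kappa=|\Pi(I,0)|^2\le d/2$, we get
$$\mathbb E_tQ=\frac{(N-1)(t-1)+\kappa}{2t^2}.$$
Therefore
$$\big|\mathbb EQ-\tfrac12\big|\le\frac1N,\qquad\operatorname{Cov}(G,Q)=-\frac{\mathrm d}{\mathrm dt}\mathbb E_tQ\Big|_{t=N}\ge\frac1{2N}-\frac3{2N^2}.\tag{4}$$

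*Variance.* Write $S=\frac1N\sum_{a=1}^{N-1}z_az_a^\top$ and $\bar\xi=z_0/\sqrt N$, with independent standard Gaussian $z_a$. Put $e_a=(z_az_a^\top-I,0)$, which is centered with covariance at most the identity. Then $\theta=\theta_0+\theta_1+\theta_2$, where
$$\theta_0=\frac1N\sum_{a=1}^{N-1}e_a,\qquad\theta_1=(0,S^{1/2}\bar\xi),\qquad\theta_2=(-I/N,0).$$
The main term of $Q$ is $N^{-2}\sum_{a<b}\langle\Pi e_a,e_b\rangle$. Its summands are centered and uncorrelated, with second moments at most $\operatorname{tr}\Pi\le N$. So its variance is at most $1/(2N)$. Up to constants and numerical factors, four other terms remain, and each has variance at most $Cd/N^2$.

1. The term $N^{-2}\sum_a|\Pi e_a|^2$. The function $f(z_1)=|\Pi e_1|^2$ satisfies $\mathbb Ef\le N$ and $|\nabla f|^2\le8f|z_1|^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}f\le CNd$.
2. The term $\langle\Pi\theta_0,\theta_1\rangle$. The $\mathbb R^d$-component $b$ of $\Pi\theta_0$ satisfies $\mathbb E|b|^2\le d/N$. Integrating in $z_0$ bounds the second moment of the term by $N^{-1}\mathbb E(\|S\||b|^2)\le Cd/N^2$.
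3. The term $|\Pi\theta_1|^2=N^{-1}z_0^\top S^{1/2}MS^{1/2}z_0$, for a fixed matrix $0\preceq M\preceq I$. Given $S$, its variance is at most $2d\|S\|^2/N^2$. Its conditional mean $N^{-1}\operatorname{tr}(MS)$ has variance at most $2d/N^3$.
4. The term $\langle\Pi\theta_2,\theta_0+\theta_1\rangle$, whose variance is at most $|\theta_2|^2/N\le d/N^3$.

Hence $\sqrt{\operatorname{Var}Q}\le(2N)^{-1/2}+C\sqrt d/N$. Inserting this and (4) in $\operatorname{Var}(G-Q)=v-2\operatorname{Cov}(G,Q)+\operatorname{Var}Q$ concludes. ∎

### 3.3 Case with individual energies: lower bound

We restrict to the potentials $U(x)=\frac12|g^{-1}x|^2$ with $g\in\mathcal T$, for which $x_i=g\xi_i$. Define $T\in\mathcal T$ and
$$TT^\top=\frac1N\sum_{i=1}^N\xi_i\xi_i^\top,\qquad A=T^\top T,\qquad y_i=T^{-1}\xi_i,\qquad u_i=U(x_i)=\tfrac12y_i^\top Ay_i.$$
From now on $y_i$ has this meaning. By orthogonal invariance, $y=(y_i)$ is independent of $T$ and uniform on $\{\frac1N\sum_iy_iy_i^\top=I\}$. With $Y=(y,u)$, the data are a function of $(gT,Y)$. Lemma 2 gives
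$$R(N,d)\ge\rho(N,d):=\mathbb E\operatorname{Var}(\ln\det T\mid Y).\tag{5}$$

**Proposition 5.** *For each $\eta>0$ there are $d_0$ and $C$ such that, for $d\ge d_0$ and $N\ge(1+\eta)d$,*
$$\rho(N,d)\ge v(N,d)-\frac1{2N}-C\frac{\sqrt{dN}}{N^2}.$$

The idea is to write the quantity to be estimated as the divergence of a vector field, up to a small error. The part of the field that leaves the energies unchanged is then orthogonal to every function of the data.

*Proof.* Constants may depend on $\eta$. Put $\varepsilon=\sqrt{d/N}$, $k_j=N-j+1$ and $X_j=NT_{jj}^2\sim\chi^2_{k_j}$. Let
$$G_0=\tfrac12\operatorname{tr}A-\ln\det T.$$
Since $\operatorname{tr}A=\frac2N\sum_iu_i$ is a function of $Y$, we have $\rho=\operatorname{Var}G_0-\operatorname{Var}\mathbb E[G_0\mid Y]$. As in Proposition 3,
$$\operatorname{Var}G_0=\frac14\sum_j\Big[\psi'\Big(\frac{k_j}2\Big)-\frac2N\Big]\ge v-\frac{Cd}{N^2}.$$
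It therefore suffices to prove
$$\operatorname{Var}\mathbb E[G_0\mid Y]\le\frac{1+C\varepsilon}{2N}.\tag{6}$$

*Step 1: moments.* Split $T=T_-+T_\circ$ into its strictly lower and diagonal parts. Set $\Lambda=\operatorname{diag}(N/k_j)$ and
$$\lambda=\max\big(\|T-I\|,\ \|T^{-1}-I\|,\ \|\Lambda-I\|\big).$$
We claim that, for fixed $q$ and $d$ large enough,
$$\|\lambda\|_{L^q}\le C_q\varepsilon.\tag{7}$$
Clearly $\|\Lambda-I\|\le C\varepsilon^2$. The matrix $\sqrt NT_-$ is a conditional expectation of a $d\times d$ standard Gaussian matrix, so Jensen's inequality bounds the $L^q$ norm of $\|T_-\|$ by $C_q\varepsilon$. Next,
$$\|T_\circ-I\|\le\frac dN+\Big(\sum_j(T_{jj}^2-k_j/N)^2\Big)^{1/2},$$
and the sum is a Gaussian polynomial of degree four with mean at most $2d/N$. Finally $\|T^{-1}-I\|\le\|T^{-1}\|\|T-I\|$, and the bound on the smallest singular value in [17, Proposition A.3] gives
$$\mathbb P(\|T^{-1}\|>t)\le\Big(\frac{eN}{(N-d+1)t}\Big)^{N-d+1}.$$
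This proves (7).

*Step 2: integration by parts.* The density of $T$ is proportional to $e^{-N\|T\|_F^2/2}\prod_jT_{jj}^{k_j-1}$, and the Jacobian of $T\mapsto T^\top T$ is $2^d\prod_jT_{jj}^j$. Let $A_{[j]}$ be the submatrix of $A$ with indices $j,\dots,d$, so that $\det A_{[j]}=\prod_{i\ge j}T_{ii}^2$. Then $A$ has density proportional to $e^{-V}$ on the positive definite cone, where
$$V(A)=\frac N2(\operatorname{tr}A-\ln\det A)+\sum_{j=1}^d\ln\det A_{[j]}.$$
The last sum is concave, so
$$\nabla^2V(A)[B,B]\le\frac N2\|A^{-1}\|^2\|B\|_F^2.\tag{8}$$
For a vector field $\zeta$ on the cone, put $\delta(\zeta)=\nabla V\cdot\zeta-\operatorname{div}\zeta$, and write $\zeta'$ for its differential. Integration by parts gives
$$\mathbb E[h\,\delta(\zeta)]=\mathbb E[\zeta\cdot\nabla h],\qquad\mathbb E\,\delta(\zeta)^2=\mathbb E\big[\nabla^2V[\zeta,\zeta]+\operatorname{tr}(\zeta'\zeta')\big].\tag{9}$$
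We use (9) for smooth bounded $h$ with bounded gradient. All the fields below, and their derivatives and those of $V$ of orders one and two, are bounded by a multiple of a fixed power of $\operatorname{tr}A+\operatorname{tr}A^{-1}$. Cutting off in this quantity and using (7) shows that there are no boundary terms when $d\ge d_0$.

*Step 3: the vector field.* In the variable $T$, consider the field $\omega=(T-\Lambda T_\circ)/(2N)$. Its image in the variable $A$ is
$$\zeta=\omega^\top T+T^\top\omega=\frac1{2N}\big(2A-\Lambda T_\circ T-T^\top T_\circ\Lambda\big).\tag{10}$$
The first identity in (9) characterizes $\delta$, so we may compute it in the variable $T$. The field $T_{jl}\,\partial/\partial T_{jl}$ gives $NT_{jl}^2-1$ if $j>l$, and $X_j-k_j$ if $j=l$. Hence
$$\delta(\zeta)=\frac12\operatorname{tr}A-\frac12\sum_j\frac{X_j}{k_j},$$
and
$$\operatorname{Var}\big(G_0-\delta(\zeta)\big)=\frac14\sum_j\Big[\psi'\Big(\frac{k_j}2\Big)-\frac2{k_j}\Big]\le\frac{C\varepsilon^2}N.\tag{11}$$

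Let $P$ be the Frobenius-orthogonal projection onto the span of the $y_iy_i^\top$. Given $y$, observing $u$ is the same as observing $PA$. The field $\zeta-P\zeta$ is orthogonal to the gradient of any function of $PA$, so $\mathbb E[\delta(\zeta-P\zeta)\mid Y]=0$. By (8) and (9),
$$\operatorname{Var}\mathbb E[\delta(\zeta)\mid Y]\le\mathbb E\,\delta(P\zeta)^2\le\frac N2\mathbb E\big[\|A^{-1}\|^2\|P\zeta\|_F^2\big]+N\,\mathbb E\|\zeta'\|^2.\tag{12}$$
Here we used $\operatorname{rank}P\le N$, and $\|\zeta'\|$ is the operator norm induced by $\|\cdot\|_F$. We now show that each term on the right is at most $(1+C\varepsilon)/(4N)$.

*Step 4: the first term.* The self-adjoint operator $\mathbb EP$ fixes $I$ and commutes with orthogonal conjugations. These act irreducibly on traceless symmetric matrices, a space of dimension at least $d^2/2$. By Schur's lemma, $\mathbb EP$ is scalar on that space. Thus, for every fixed symmetric $B$,
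$$\mathbb E\|PB\|_F^2\le\frac{2N}{d^2}\|B\|_F^2+\frac{(\operatorname{tr}B)^2}d.\tag{13}$$
Since $P$ is independent of $A$, we can apply this to $B=\zeta(A)$.

From $2N\omega=T_-+(I-\Lambda)T_\circ$ and $\|I-\Lambda\|_F\le C\varepsilon d/\sqrt N$, we obtain
$$2N\|\zeta\|_F\le(1+\lambda)^2\Big(\sqrt2\|T_-\|_F+C\varepsilon\frac d{\sqrt N}\Big).$$
As $N\|T_-\|_F^2\sim\chi^2_{d(d-1)/2}$, the $L^4$ norm of $\sqrt2\|T_-\|_F$ is at most $d/\sqrt N$. Since $\|A^{-1}\|\le(1+\lambda)^2$, the Cauchy–Schwarz inequality and (7) give
$$\mathbb E\big[\|A^{-1}\|^2\|\zeta\|_F^2\big]\le(1+C\varepsilon)\frac{d^2}{4N^3}.$$
Moreover, $\operatorname{tr}\zeta=\frac2N\delta(\zeta)$ is a centered combination of independent chi-square variables, with $Nd$ degrees of freedom in total and coefficients $O(N^{-2})$. Hence $\mathbb E[\|A^{-1}\|^2(\operatorname{tr}\zeta)^2]\le Cd/N^3$. By (13), the first term of (12) is at most
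$$\frac N2\Big(\frac{2N}{d^2}\cdot\frac{(1+C\varepsilon)d^2}{4N^3}+\frac C{N^3}\Big)\le\frac{1+C\varepsilon}{4N}.$$

*Step 5: the second term.* Let $\operatorname{low}(M)$ be the strictly lower part of $M$ plus half its diagonal. The derivative of $T$ when $A$ moves in a symmetric direction $B$ is
$$\dot T=\operatorname{low}(T^{-\top}BT^{-1})\,T.$$
By (10),
$$2N\zeta'B=2B-M-M^\top,\qquad M=\Lambda\dot T_\circ T+\Lambda T_\circ\dot T.$$
When $T=\Lambda=I$, the right side is the off-diagonal part of $B$, which is a contraction. In general, each of the two terms of $M$ is obtained from $B$ by Frobenius contractions and five multiplications by matrices within $\lambda$ of $I$. So
$$2N\|\zeta'\|\le1+4\big((1+\lambda)^5-1\big).$$
By (7), the second term of (12) is at most $(1+C\varepsilon)/(4N)$.

Combining (11) and (12) by the triangle inequality in $L^2$ proves (6). ∎

### 3.4 Case with barely more samples than dimensions

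When $N/d\to1$, the matrix $A$ is ill-conditioned and (7) fails. In this regime most of the variance comes from the last diagonal entries of $T$. We show that their effect on the energies can be absorbed by a well-conditioned block of $T$.

**Proposition 6.** *If $d\to\infty$ with $N>d$ and $N/d\to1$, then $\rho(N,d)\sim v(N,d)$.*

*Proof.* Here $v\to\infty$ and $\operatorname{Var}(\ln\det T)=v+O(1)$. Fix $\alpha\in(0,1/4)$ and set
$$\mathcal J=\{j:(1-\alpha)d<j\le d\},\qquad s=(T_{jj})_{j\in\mathcal J},\qquad X=\sum_{j\in\mathcal J}(\ln s_j-\mathbb E\ln s_j).$$
The other diagonal entries contribute $O(1/\alpha)$ to the variance of $\ln\det T$, so $\mathbb EX^2\sim v$. The fourth cumulant of $X$ is bounded, so $\mathbb EX^4\le Cv^2$.

Let $\tau$ be the total variation distance between the law of $(s,Y)$ and the product of its marginals, and let $h=\mathbb E[X\mid Y]$. The product $Xh$ has mean $\mathbb Eh^2$ under the first law and mean zero under the second. Its second moment is at most $Cv^2$ under both. By Cauchy–Schwarz, $\mathbb Eh^2\le Cv\sqrt\tau$. Since $\alpha$ is arbitrary, it suffices to prove
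$$\limsup\tau\le C\sqrt\alpha.\tag{14}$$

*Resampling.* Replace $s$ in $T$ by an independent copy $s'$, keep $y$, and call the resulting energies $u'$. Then $\tau=d_{TV}((s,y,u),(s,y,u'))$. We have
$$\Delta_i:=2(u_i'-u_i)=\sum_{j\in\mathcal J}\Big[(s_j'^2-s_j^2)y_{ij}^2+2(s_j'-s_j)y_{ij}\sum_{l<j}T_{jl}y_{il}\Big].$$
Given $y$ and $T_-$, the summands are independent and centered. The second moments of $s_j'^2-s_j^2$, $s_j'-s_j$ and $T_{jl}$ are at most $4/N$. Each column of $y$ is uniform on a sphere of radius $\sqrt N$, so $\mathbb Ey_{ij}^4\le3$. Hence
$$\mathbb E|\Delta|^2\le C|\mathcal J|.\tag{15}$$

*Absorbing the change.* Let $d'=\lfloor d/2\rfloor$. Let $T_1$ be the upper left $d'\times d'$ block of $T$, let $A_1=T_1^\top T_1$, and let $z_i$ consist of the first $d'$ coordinates of $y_i$. Then
$$2u_i=z_i^\top A_1z_i+\sum_{j>d'}(Ty_i)_j^2.$$
Condition on $y$, $s'$ and the rows of $T$ with index larger than $d'$. This fixes $s$, $\Delta$ and the last sum, and does not affect the law of $A_1$. That law is the one of Step 2 above in dimension $d'\le N/2$. Apply (8) and (9) to a constant field $B$, and integrate the first identity of (9) along the translation by $B$. We get
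$$d_{TV}(A_1,A_1+B)\le\mathbb E|\delta(B)|\le C\sqrt N\|B\|_F.$$
Let $\sigma=\min_{|a|=1}\|\sum_ia_iz_iz_i^\top\|_F$. If $\sigma>0$, the equations $z_i^\top Bz_i=\Delta_i$ have a symmetric solution with $\|B\|_F\le|\Delta|/\sigma$. Replacing $A_1$ by $A_1+B$ then turns $u$ into $u'$. By (15), for any $c>0$,
$$\tau\le\mathbb P(\sigma<cd)+\frac{C\sqrt{N|\mathcal J|}}{cd}.$$
So (14) follows once we find an absolute $c$ with $\mathbb P(\sigma<cd)\to0$.

*Bounding $\sigma$.* The vectors $\tilde\xi_i=T_1z_i$ are independent standard Gaussians in $\mathbb R^{d'}$. Let $e_i$ be the traceless part of $\tilde\xi_i\tilde\xi_i^\top$, normalized in Frobenius norm. By Schur's lemma, the $e_i$ are independent isotropic unit vectors in a space of dimension $q=d'(d'+1)/2-1$. Write their Gram matrix as $I+O$.

In the expansion of $\mathbb E\operatorname{tr}O^4$, a term with four distinct indices equals $q^{-3}$. Each of the $O(N^3)$ other terms is at most $\mathbb E\langle e_1,e_2\rangle^4$. This is $O(d^{-4})$, because $\langle e_1,e_2\rangle=(d'\cos^2\vartheta-1)/(d'-1)$, where $\vartheta$ is the angle between $\tilde\xi_1$ and $\tilde\xi_2$. Thus $\mathbb E\operatorname{tr}O^4=O(1/d)$.

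With probability tending to one, we therefore have $\|O\|\le1/2$, and also $\|T_1\|\le3$ and $\min_i|\tilde\xi_i|^2\ge d'/2$. On this event, for $|a|=1$,
$$9\Big\|\sum_ia_iz_iz_i^\top\Big\|_F\ge\Big\|\sum_ia_i\tilde\xi_i\tilde\xi_i^\top\Big\|_F\ge\sqrt{1-1/d'}\,\Big\|\sum_ia_i|\tilde\xi_i|^2e_i\Big\|_F\ge\frac{d'}4.$$
This concludes the proof. ∎

*Proof of Theorem 1.* If $N>D$, the energies almost surely determine the quadratic polynomial $U$, so $R=0$.

If $N\le d$, write $x=(x',x_d)$ and consider, for $\sigma>0$ and $b\in\mathbb R^d$,
$$U(x)=\frac12|x'|^2+\frac{(x_d-b\cdot(1,x'))^2}{2\sigma^2}.$$
Its free energy is $-\ln\sigma$ plus a constant. Take $b\sim\mathcal N(0,t^2I)$. The data consist of the $\xi_i'$, the energies $|\xi_i|^2/2$, and the vector $(b\cdot(1,\xi_i')+\sigma\xi_{id})_{i\le N}$. Given $\xi$, this vector is Gaussian, with covariance $t^2$ times an almost surely invertible matrix. For any two values of $\sigma$, the laws of the data therefore merge in total variation as $t\to\infty$. Since $\ln\sigma$ is arbitrary, $R=\infty$.

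For $d<N\le D$, the bounds (3), together with $N/D\le4/d$ when $N\le2d$, give
$$0\le\Big(v-\frac1{2N}\Big)-\Big(1-\frac ND\Big)v\le\frac{Cv}d,\qquad\frac{\sqrt{dN}}{N^2}\le\frac{Cv}{\sqrt d}.$$
Proposition 4 then gives the upper bound in the whole range. Inequality (5) and Proposition 5 give the lower bound for $N\ge(1+\eta)d$. Every sequence $(N_d)$ has a subsequence along which either this condition holds for some $\eta>0$, or $N_d/d\to1$. In the second case $N_d/D\to0$ and Proposition 6 applies. The convergence is therefore uniform. ∎

### 3.5 Case with a nearly known covariance

The priors in Lemma 2 may charge very ill-conditioned matrices. The next result shows that these are not needed when $N\gg d$.

**Proposition 7.** *Fix $\epsilon\in(0,1/2]$. If $d\to\infty$, $N/d\to\infty$ and $N\le D$, the minimax risk over the potentials $U(x)=\frac12x^\top Hx$ with $\|H-I\|\le\epsilon$ is $(1-N/D+o(1))\,v(N,d)$.*

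By a linear change of variable, the same holds around any known covariance matrix.

*Proof.* The upper bound follows from Theorem 1. Let $n_0=\lceil36d/\epsilon^2\rceil$ and $n=N+n_0$. Define $T_0\in\mathcal T$ by $T_0T_0^\top=\frac1{n_0}\sum_{N<i\le n}\xi_i\xi_i^\top$. We use the prior $H=T_0^\top T_0$, with samples $x_i=T_0^{-1}\xi_i$ for $i\le N$.

Construct $T$ and $Y=(y,u)$ as in Section 3.3, but from all $n$ vectors. By uniqueness of the Cholesky factor, $T_0=TL(y)$ for some $L(y)\in\mathcal T$. So the data $x_i=L(y)^{-1}y_i$ and $U(x_i)=u_i$ are functions of $Y$, and so is $F-\ln\det T$. The Bayes risk is thus at least $\rho(n,d)$. Since $n\sim N$, Proposition 5 and (3) bound it below by $(1-N/D-o(1))v(N,d)$.

The event $\|H-I\|>\epsilon$ has probability at most $2e^{-d/2}$. An estimator for the restricted class can be assumed to stay within $d$ of $-\frac d2\ln(2\pi)$, and $\mathbb E(\ln\det T_0)^4\le Cd^4$. By Cauchy–Schwarz, this event contributes at most $Cd^2e^{-d/4}$ to its Bayes risk. This is $o(v)$, because $v\ge1/(2D)$. ∎

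### 3.6 Case with several modes

Consider $K\ge2$ modes with potentials $U_k\in\mathcal U$ and weights $p_k\propto e^{-F_k}$. Mode $k$ provides $n_k$ samples and their energies $U_k(x_i)$, independently of the other modes.

**Proposition 8.** *As $d\to\infty$, uniformly in $d<n_1,n_2\le D$, the minimax quadratic risk for $\ln(p_1/p_2)$ is*
$$\sum_{k=1}^2\Big(1-\frac{n_k}D+o(1)\Big)v(n_k,d).$$
*For methods that use only the positions and the average energy of each mode, it is exactly $v(n_1,d)+v(n_2,d)$, for all $d$ and all $n_1,n_2>d$.*

*Proof.* We have $\ln(p_1/p_2)=F_2-F_1$. For the upper bounds, use $\hat F$ or $W-\beta$ in each mode. The errors are independent, and the squared bias of $\hat F$ is at most $n_k^{-2}\le2v(n_k,d)/D$. For the lower bounds, use independent priors given by Lemma 2. The posterior is then a product, so the posterior variances add. ∎

**Remark 1 (Mixtures).** In the benchmark, the recorded energy is $-\ln(e^{-U_1}+e^{-U_2})$ and the centers are $\pm a\mathbf 1_d$. If $d<n_1,n_2\le d(d+1)/2$, the lower bound $\rho(n_1,d)+\rho(n_2,d)$ holds for this model in the limit $a\to\infty$.

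Indeed, take the above priors on the pair $H$ of precision matrices, and condition on the centered positions. The law of $H$ has a compactly supported density. The vector of energies $\Phi_a(H)$ converges, in $\mathcal C^1$ on compact sets, to the linear map $\Phi(H)$ of the separated model, which is almost surely onto. The map $\Psi_a=\mathrm{Id}+\Phi^+(\Phi_a-\Phi)$ satisfies $\Phi\circ\Psi_a=\Phi_a$ and converges to the identity in the same sense. By change of variables, the law of $\Psi_a(H)$ converges to that of $H$ in total variation. Since estimators can be taken bounded, the Bayes risks of the two models differ by $o(1)$.

## 4 Numerical values on the benchmark

This section evaluates the formulas and involves no new simulation. The benchmark of [1, Section 4.2] has two modes, $N=1000$ samples in each, and $p_1=0.7$. Linearizing the weight as a function of $F_2-F_1$ predicts the variance $2p_1^2p_2^2\,v(N,d)$.

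| $d$ | Predicted variance | Range in [1, Table 2] | $(1-N/D)_+$ |
|---|---|---|---|
| 16 | $6.8\cdot10^{-6}$ | $6\cdot10^{-6}$ to $1\cdot10^{-5}$ | 0 |
| 32 | $2.5\cdot10^{-5}$ | $2\cdot10^{-5}$ to $3\cdot10^{-5}$ | 0 |
| 64 | $9.9\cdot10^{-5}$ | $7\cdot10^{-5}$ to $1\cdot10^{-4}$ | 0.53 |
| 128 | $4.1\cdot10^{-4}$ | $3\cdot10^{-4}$ to $4\cdot10^{-4}$ | 0.88 |
| 256 | $1.8\cdot10^{-3}$ | $1\cdot10^{-3}$ | 0.97 |

The comparison is only indicative. The reported values have one significant digit and come from 48 runs, and [1] uses a kernel estimate for ten of the coordinates. They nevertheless agree with the prediction within a factor two. The last column is the asymptotic fraction of this variance that remains for an optimal method.

The bias $\beta$ cancels in the benchmark because both modes have the same number of samples. Otherwise it must be corrected. For instance, $\beta(1000,256)\approx18.2$ and $\beta(1100,256)\approx16.4$. With the uncorrected Gaussian fit, adding 10% more samples to one mode thus biases $\ln(p_1/p_2)$ by about $1.8$, while the standard deviation is about $0.2$.

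## 5 Conclusion

For independent samples from separated Gaussian modes, the reweighting method of [1] with a Gaussian fit admits two improvements: removing the bias $\beta$, and using the individual energies through (2). The second multiplies the risk by $1-N/D+o(1)$, and no further improvement of the minimax risk is possible at that order.

Two questions remain open. One is the exact order of the risk when $0\le D-N=O(d^{3/2})$. The other is whether the law $(D-N)/(2N^2)$ extends to other $D$-parameter families of potentials, such as linear force fields, where the group symmetry used here is absent.

## References

1. P. Monmarché. General-purpose post-sampling reweighting method for multimodal target measures. arXiv:2602.12027, 2026.
2. L. Grenioux, M. Noble and M. Gabrié. Improving the evaluation of samplers on multi-modal targets. arXiv:2504.08916, 2025.
3. T. T. Cai, T. Liang and H. H. Zhou. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.* 137, 2015.
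4. M. Karplus and J. N. Kushick. Method for estimating the configurational entropy of macromolecules. *Macromolecules* 14, 1981.
5. N. A. Ahmed and D. V. Gokhale. Entropy expressions and their estimators for multivariate distributions. *IEEE Trans. Inform. Theory* 35, 1989.
6. T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, third edition. Wiley, 2003.
7. Z. Bai, D. Jiang, J.-F. Yao and S. Zheng. Corrections to LRT on large-dimensional covariance matrix by RMT. *Ann. Statist.* 37, 2009.
8. B. Delyon and F. Portier. Integral approximation by kernel smoothing. *Bernoulli* 22, 2016.
9. F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 2019.
10. A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae and Z. Tan. A theory of statistical models for Monte Carlo integration. *J. R. Stat. Soc. B* 65, 2003.
11. R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020.
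12. A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.
13. R. Eldan. A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* 46, 2011.
14. J. V. Bondar and P. Milnes. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57, 1981.
15. W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium*, vol. 1, 1961.
16. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
17. N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53, 2011.
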